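# Multi-dimensional Bayes estimators and the Expected Shortfall

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of the mean and one Expected Shortfall (ES) are known to be the only coherent risk measures that arise as the Bayes risk of a scalar, translation-invariant estimator. We determine how far this uniqueness extends to estimators whose $d$ components are monetary risk measures on bounded random variables. For $d\le 2$, the coherent Bayes risks are exactly the mixtures of the mean and $d$ Expected Shortfalls, with no continuity or convexity assumed of the loss function. In every dimension, only these mixtures occur if the loss is convex and piecewise affine and has a unique minimizer for each continuous, strictly increasing quantile function. For general losses, uniqueness fails from $d=3$ on: every coherent divergence risk measure is a pointwise limit of coherent Bayes risks of three monetary components. If $d$ is unrestricted, the limits are exactly the law-invariant coherent risk measures that are mixture concave.

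**Keywords:** Bayes risk, Expected Shortfall, monetary risk measures, divergence risk measures, mixture concavity

## 1 Introduction

An expected loss minimization produces two objects, a minimizer and a minimum:
$$\mathcal S(X)\in\operatorname*{arg\,min}_{s\in\mathbb R^d}\mathbb E[L(s,X)],\qquad \mathcal R(X)=\min_{s\in\mathbb R^d}\mathbb E[L(s,X)].\tag{1}$$
They are called the Bayes estimator and the Bayes risk. A risk measure of the form $\mathcal R$ can be optimized through expected losses, and its forecasts can be scored jointly with those of $\mathcal S$. The leading example is the pair of Value-at-Risk (VaR) and Expected Shortfall (ES) of Rockafellar and Uryasev (2002).

Embrechts et al. (2021) proved that for $d=1$ and translation-invariant $\mathcal S$, every coherent Bayes risk is a mixture of one ES and the mean. They end their paper by asking what happens when $\mathcal S$ is multi-dimensional. The issue is whether ES owes its special position to the structure (1) or only to the dimension.

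In dimension two, translation invariance already admits other coherent risk measures (Example 2). We therefore also require the estimates to increase with the loss, so that each component of $\mathcal S$ is a monetary risk measure, as VaR is. A vector of $d$ VaRs then yields the mixtures of the mean and $d$ Expected Shortfalls. We show that these are all the coherent Bayes risks **if and only if $d\le2$**.

Theorem 1 gives the characterization for $d\le2$. Theorem 2 extends it to every $d$ for convex piecewise affine losses, which are those that lead to linear programs, under a uniqueness condition on the minimizer. Theorem 3 shows that three monetary components suffice to approximate every coherent divergence risk measure, even with a continuous loss and a unique minimizer. Theorem 4 shows that, up to limits and with $d$ unrestricted, mixture concavity is the only condition that (1) imposes on a law-invariant coherent risk measure.

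The scalar theory rests on the optimized certainty equivalents of Ben-Tal and Teboulle (2007), recently axiomatized by Blier-Wong et al. (2026). Fissler and Ziegel (2016) elicit finite mixtures of ES jointly with their VaRs. Frongillo and Kash (2021) count the dimensions needed for this under identifiability, and Wang and Wei (2020) characterize the coherent Choquet risk measures that are jointly elicitable with one VaR. These three results concern Choquet risk measures, whereas Theorems 1 and 2 derive the Choquet property. Divergence risk measures have a known two-parameter formula of the type (1), with an infimum in place of the minimum (Föllmer and Knispel (2011), Ahmadi-Javid (2012)). That formula is the starting point for Theorem 3, where the difficulty is to make the parameters monotone.

## 2 Monetary Bayes pairs

### 2.1 Risk measures

We work on $\mathcal L^\infty$ over an atomless probability space. All risk measures are real-valued and law invariant, and we also apply them to distributions. A risk measure $\mathcal R$ is:

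- *monetary* if it is monotone and $\mathcal R(X+c)=\mathcal R(X)+c$ for $c\in\mathbb R$, which makes it 1-Lipschitz on $\mathcal L^\infty$;
- *coherent* if it is monetary, convex and positively homogeneous;
- *Choquet* if it is monetary and additive for comonotonic random variables;
- *mixture concave* if it is concave as a function of the distribution.

Lower semicontinuity refers to almost sure convergence.

A *density* is a random variable $Z\ge0$ with $\mathbb E[Z]=1$. A coherent $\mathcal R$ satisfies
$$\mathcal R(X)=\sup_{Z\in\mathcal D}\mathbb E[ZX],\qquad \mathcal D=\{Z\in\mathcal L^1:\mathbb E[ZY]\le\mathcal R(Y)\text{ for all }Y\in\mathcal L^\infty\}.$$
The set $\mathcal D$ is a closed, convex, law-invariant set of densities. It contains every density that lies below one of its members in convex order, and $\mathcal R$ is increasing in convex order. See Jouini et al. (2006), Svindland (2010) and Föllmer and Schied (2016, Chapter 4). We call $Z\in\mathcal D$ *optimal for $X$* if $\mathbb E[ZX]=\mathcal R(X)$.

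Let $q_X$ be the left quantile function of $X$. For $\alpha\in[0,1)$, put $\mathrm{ES}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1q_X(u)\,\mathrm du$, and let $\mathrm{ES}_1$ be the essential supremum. By Kusuoka (2001), the coherent Choquet risk measures are the mixtures $\int\mathrm{ES}_\alpha\,\nu(\mathrm d\alpha)$ with $\nu$ a probability measure on $[0,1]$. Define
$$\mathcal E_d=\Big\{w_0\mathbb E+\sum_{i=1}^dw_i\mathrm{ES}_{\alpha_i}:\ w_i\ge0,\ \sum_{i=0}^dw_i=1,\ \alpha_i\in(0,1)\Big\}.$$

We call $X$ *regular* if $q_X$ is continuous and strictly increasing. Its support is then a compact interval $I_X$. Regular quantile functions form a convex set, which is connected in the uniform distance and $\mathcal L^1$-dense among bounded quantile functions. A mixture of two regular distributions with intersecting supports is regular.

### 2.2 Bayes pairs of dimension $d$

A *loss function* is a map $L:\mathbb R^d\times\mathbb R\to\mathbb R$ such that each $L(s,\cdot)$ is Borel and locally bounded. This ensures that the expectations in (1) exist.

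**Definition 1.** A pair $(\mathcal S,\mathcal R)$ is a *monetary Bayes pair of dimension $d$* if $\mathcal S=(\mathcal S_1,\dots,\mathcal S_d)$ is a vector of monetary risk measures and, for some loss function $L$, (1) holds for all $X\in\mathcal L^\infty$. We write $\mathcal B_d$ for the set of coherent $\mathcal R$ that occur in such a pair. We write $\mathcal B_d^*$ for the subset in which the pair can be chosen with $L$ continuous and $\mathcal S(X)$ the only minimizer for every $X$.

Membership of $\mathcal B_d$ requires only one monetary selection from the set of minimizers. In particular, $\mathcal B_d\subset\mathcal B_{d+1}$.

A convex function $v:\mathbb R\to\mathbb R$ is a *majorant* of $\mathcal R$ if $\mathbb E[v(Y)]\ge\mathcal R(Y)$ for all $Y$. It *touches* $X$ if $\mathbb E[v(X)]=\mathcal R(X)$. Part (i) of the next lemma follows the convexification argument of Embrechts et al. (2021).

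**Lemma 1.** *Let $\mathcal R$ be coherent and given by the minimum in (1). Let $v_s$ be the largest convex function below $L(s,\cdot)$.*

*(i) Each $v_s$ is a majorant, and it touches every $X$ for which $s$ is a minimizer.*

*(ii) If a majorant $v$ touches $X$ and $Z$ is optimal for $X$, then $Z\in\partial v(X)$ almost surely.*

*(iii) The set $\mathcal D$ is bounded in $\mathcal L^\infty$. Hence optimal densities exist and $\mathcal R$ is $\mathcal L^1$-Lipschitz.*

*(iv) A regular $X$ has a unique optimal density $Z_X$, and all majorants touching $X$ agree on $I_X$. If $Z_X$ has the same quantile function $q$ for all regular $X$, then $\mathcal R(X)=\int_0^1q(u)q_X(u)\,\mathrm du$ for all $X$.*

*Proof.* (i) Since $L(s,y)\ge\mathcal R(y)=y$, the function $v_s$ is finite. Let $X$ take finitely many values and let $\epsilon>0$. Splitting each atom while keeping its mean gives $Y$ above $X$ in convex order with $\mathbb E[L(s,Y)]\le\mathbb E[v_s(X)]+\epsilon$. Thus $\mathcal R(X)\le\mathcal R(Y)\le\mathbb E[v_s(X)]+\epsilon$. Uniform approximation covers general $X$. The touching statement follows from $v_s\le L(s,\cdot)$.

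(ii) The map $Y\mapsto\mathbb E[v(Y)-ZY]$ is nonnegative and vanishes at $X$. Differentiate it in the directions $\pm\mathbb 1_A$.

(iii) By (i), some majorant $v$ touches $0$. Every $Z\in\mathcal D$ is optimal for $0$, so it takes values in $\partial v(0)$. Hence $\mathcal D$ is bounded and weakly compact.

(iv) As $X$ has no atoms, (ii) gives $Z=v'(X)$ for every optimal $Z$ and every touching $v$. This determines $Z$, and it determines the monotone function $v'$ on a dense subset of $I_X$. Touching fixes the additive constant. The last formula holds for regular $X$ because $Z_X$ and $X$ are comonotonic, and it extends by (iii). $\square$

### 2.3 Examples

**Example 1.** For $\alpha\in(0,1)$, let $\ell_\alpha(x,y)=x+(y-x)_+/(1-\alpha)$. By Rockafellar and Uryasev (2002), $\mathbb E[\ell_\alpha(x,X)]$ is minimized exactly at the $\alpha$-quantiles of $X$, with minimum $\mathrm{ES}_\alpha(X)$. The loss $w_0y+\sum_iw_i\ell_{\alpha_i}(s_i,y)$, with $\mathcal S_i(X)=q_X(\alpha_i)$, shows that $\mathcal E_d\subset\mathcal B_d$.

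**Example 2.** Consider
$$L(s,y)=\tfrac13\Big(\ell_{1/4}(s_1,y)+\ell_{1/2}\big(\tfrac{s_1+s_2}2,y\big)+\ell_{3/4}(s_2,y)\Big).$$
Its set of minimizers is nonempty and translation invariant. Its Bayes risk $\mathcal R$ is translation invariant too, and it is coherent because $L$ is sublinear and increasing in $y$.

Put $\mathcal R_0=(\mathrm{ES}_{1/4}+\mathrm{ES}_{1/2}+\mathrm{ES}_{3/4})/3$. Then $\mathcal R\ge\mathcal R_0$, with equality at a regular $X$ exactly when its quartiles are equally spaced. The two risk measures thus have the same unique optimal density at a uniform $X$. If $\mathcal R$ were Choquet, this would force $\mathcal R=\mathcal R_0$. So $\mathcal R$ is not Choquet, and translation invariance alone does not lead to mixtures of ES.

## 3 Characterizing mixtures of ES as Bayes risks

Our first result assumes nothing about how $L$ depends on $s$.

**Theorem 1.** *For $d\in\{1,2\}$ and a risk measure $\mathcal R$ on $\mathcal L^\infty$, the following are equivalent:*

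*(i) $\mathcal R$ is coherent and belongs to a monetary Bayes pair of dimension $d$;*

*(ii) $\mathcal R\in\mathcal E_d$.*

*If such an $\mathcal R$ is lower semicontinuous, then it is a convex combination of at most $d$ Expected Shortfalls at levels in $(0,1)$.*

*Proof.* Example 1 gives (ii)⇒(i). The converse for $d=2$ is proved in Appendix A.1, along the following lines.

Unless $\mathcal R\in\mathcal E_1$, homogeneity forces $\mathcal S$ to encode a location and a scale for one majorant $v$ (Lemma 2). Two moment equations describe the regular variables that $v$ touches (Lemma 3). A small dilation about a suitable point moves $\mathcal S_1$ and $\mathcal S_2$ in opposite directions. By monotonicity, no solution of the moment equations dominates the dilation of another. A separation argument converts this into differential inequalities for $v$ (Lemma 4), and these force $v''$ to consist of two atoms (Lemma 5).

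For $d=1$, we have $\mathcal B_1\subset\mathcal B_2=\mathcal E_2$, and Proposition 1 in Section 5 gives $\mathcal B_1=\mathcal E_1$.

For the last statement, take decreasing events $A_n$ of probability $1/n$. Then $-n\mathbb 1_{A_n}\to0$ almost surely, while $\mathcal R(-n\mathbb 1_{A_n})=-w_0$ for large $n$. So $w_0=0$. $\square$

The case $d=1$ is essentially the theorem of Embrechts et al. (2021), who do not need monotonicity.

A loss is *convex and piecewise affine* if it is the maximum of finitely many affine functions of $(s,y)$. For such a loss and finitely many scenarios, (1) is a linear program. Within this class, the characterization holds in every dimension.

**Theorem 2.** *Let $(\mathcal S,\mathcal R)$ be a monetary Bayes pair of any dimension $d$, with $\mathcal R$ coherent. Suppose that its loss is convex and piecewise affine, and that the minimizer is unique for every regular $X$. Then $\mathcal R\in\mathcal E_d$. Conversely, every member of $\mathcal E_d$ other than the mean arises in this way.*

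The first assertion is proved in Appendix A.2. For the converse, use Example 1, repeating a level if necessary so that $w_1,\dots,w_d>0$.

## 4 Coherent Bayes risks beyond dimension two

Let $\phi_1,\dots,\phi_k:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\phi_i(1)\le0$. The associated *divergence risk measure with $k$ constraints* is
$$\mathcal R(X)=\sup\big\{\mathbb E[ZX]:Z\text{ is a density and }\mathbb E[\phi_i(Z)]\le0,\ i=1,\dots,k\big\}.\tag{2}$$
The case $k=1$ gives the usual coherent divergence risk measures. It includes the coherent entropic risk measure, with $\phi_1(z)=z\log z-c$, and the higher moment risk measures of Krokhmal (2007), with $\phi_1(z)=z^p-c$.

**Theorem 3.** *Every divergence risk measure with $k$ constraints is the pointwise limit on $\mathcal L^\infty$ of a sequence of non-Choquet members of $\mathcal B^*_{k+2}$. In particular, $\mathcal B_d=\mathcal E_d$ if and only if $d\le2$.*

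*Proof.* The main step is Lemma 6 in Appendix A.3, which treats smooth constraints on a compact interval. We reduce to it with two observations. Here "uniformly" means uniformly on the unit ball of $\mathcal L^\infty$.

(a) Let $\mathcal R$ be the support function of a convex set of densities that is stable under conditional expectations. Let $\mathcal R^{[n]}$ be the supremum over its members with values in $[1/n,n]$. Then $\mathcal R^{[n]}\uparrow\mathcal R$ pointwise. To see this, condition a density on a fine finite partition and then average it with the constant $1$.

(b) Suppose that nonempty, closed, convex, law-invariant sets of densities with values in $[1/n,n]$ decrease to a limit set. Then their support functions converge uniformly to that of the limit. Pointwise convergence follows from weak compactness. Dini's theorem, on the compact set of distributions on $[-1,1]$, makes it uniform.

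Fix $n\ge2$. On $[1/n,n]$, each $\phi_i$ is an increasing limit of smooth convex functions that are negative at $1$. By (b) and Lemma 6, $\mathcal R^{[n]}$ is a uniform limit of non-Choquet members of $\mathcal B^*_{k+2}$. Choose one within $1/n$ of $\mathcal R^{[n]}$ and apply (a). The last assertion follows from the case $k=1$ and Theorem 1. $\square$

*Remark 1.* Pointwise limits of Choquet risk measures are Choquet. Hence, for every non-Choquet risk measure (2) with $k=1$, three is the smallest dimension in which approximation is possible.

Every Bayes risk is a minimum of affine functions of the distribution, so it is mixture concave. The next result is a converse.

**Theorem 4.** *For a law-invariant coherent risk measure $\mathcal R$ on $\mathcal L^\infty$, the following are equivalent:*

*(i) $\mathcal R$ is mixture concave;*

*(ii) $\mathcal R$ is the pointwise limit of a sequence in $\bigcup_d\mathcal B_d$;*

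*(iii) $\mathcal R$ is the pointwise limit of a sequence in $\bigcup_d\mathcal B_d^*$.*

*If $\mathcal R$ is also continuous under bounded almost sure convergence, the convergence can be made uniform on the unit ball of $\mathcal L^\infty$.*

*Proof.* Only (i)⇒(iii) needs an argument. We first show that the distributions of the members of $\mathcal D$ form a convex set; see Acciaio and Svindland (2013) and Lacker (2018) for related results on mixture concavity. Suppose that the conditional distributions of $Z$ given $A$ and given $A^c$ both belong to this set. Then, for every $X$,
$$\mathbb E[ZX]\le\mathbb P(A)\mathcal R(F_{X|A})+\mathbb P(A^c)\mathcal R(F_{X|A^c})\le\mathcal R(X),$$
so $Z\in\mathcal D$.

Let $\mathcal P_n$ be the set of distributions on $[1/n,n]$ of members of $\mathcal D$. It is convex and weakly compact. Let $G\notin\mathcal P_n$ be a distribution on $[1/n,n]$ with mean $1$. No $F\in\mathcal P_n$ dominates $G$ in convex order. By compactness, there are continuous convex functions $f_1,\dots,f_m$ such that the compact convex set
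$$\Big\{\Big(\int f_i\,\mathrm d(G-F)\Big)_{i\le m}:F\in\mathcal P_n\Big\}$$
does not meet $(-\infty,0]^m$. Separating these two sets gives a continuous convex $\phi$ with $\int\phi\,\mathrm dF\le0<\int\phi\,\mathrm dG$ for all $F\in\mathcal P_n$. In particular, $\phi(1)\le0$.

By the Lindelöf property, countably many such constraints define $\mathcal P_n$. Extend them by $+\infty$ outside $[1/n,n]$. By (b) and the preceding proof, $\mathcal R^{[n]}$ is a uniform limit of members of $\bigcup_d\mathcal B_d^*$. Now (a) gives (iii). Under the additional continuity assumption, Dini's theorem makes the convergence in (a) uniform. $\square$

## 5 Other properties of monetary Bayes pairs

The first result shows that no fixed dimension suffices in Theorem 4. Like the bounds of Frongillo and Kash (2021), it uses strict concavity of the Bayes risk. The Borsuk–Ulam theorem takes the place of their identifiability assumption.

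**Proposition 1.** *If $\mathcal R=\int\mathrm{ES}_\alpha\,\nu(\mathrm d\alpha)$ is the pointwise limit of a sequence in $\mathcal B_d$, then the support of $\nu$ has at most $d$ points in $(0,1)$. The Choquet members of $\mathcal B_d$ are exactly those of $\mathcal E_d$.*

*Proof.* Suppose that $\alpha_1<\dots<\alpha_{d+1}$ are support points in $(0,1)$, and fix a small $\epsilon>0$. For a unit vector $u\in\mathbb R^{d+1}$, let $F_u$ be the distribution function that linearly interpolates $(0,0)$, the points $(\alpha_j+\epsilon u_j,\alpha_j)$, and $(1,1)$.

For each approximating pair, the Borsuk–Ulam theorem gives a $u$ at which the estimator takes the same value on $F_u$ and $F_{-u}$. Its Bayes risk is then affine on the segment between them. All the risk measures involved are 1-Lipschitz, so compactness of the sphere gives a $u$ with
$$\mathcal R\big(\tfrac12F_u+\tfrac12F_{-u}\big)=\tfrac12\mathcal R(F_u)+\tfrac12\mathcal R(F_{-u}).\tag{3}$$
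For these distributions, $\mathcal R(F)=\int_0^1g(F(y))\,\mathrm dy$, where $g(p)=\int\min\{1,\frac{1-p}{1-\alpha}\}\,\nu(\mathrm d\alpha)$. The function $g$ is concave, and it is not affine near any $\alpha_j$. If $u_j\ne0$, then $F_u(y)$ and $F_{-u}(y)$ lie strictly on opposite sides of $\alpha_j$ for $y$ near $\alpha_j$. This contradicts (3).

If $\mathcal R\in\mathcal B_d$, Lemma 1(iii) also gives $\nu(\{1\})=0$, so $\mathcal R\in\mathcal E_d$. $\square$

Lower semicontinuity singles out ES in dimension one. It does not restore uniqueness in general.

**Proposition 2.** *The set $\mathcal B_4$ contains lower semicontinuous risk measures that are not Choquet.*

*Proof.* Take $(\mathcal S,\mathcal R)$ and $L$ from Lemma 6 with $k=1$, and fix $\alpha\in(0,1)$. Let $X_\alpha$ have quantile function $u\mapsto q_X(\alpha+(1-\alpha)u)$. Following Fissler et al. (2024), consider the loss
$$((s,r),y)\mapsto\ell_\alpha\big(L(s,r),L(s,y)\big).$$
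Since $L(s,\cdot)$ is continuous and strictly increasing, $r=q_X(\alpha)$ is optimal for each $s$, with value $\mathbb E[L(s,X_\alpha)]$. So $(\mathcal S(X_\alpha),q_X(\alpha))$ is a monetary Bayes estimator, and its Bayes risk is $\mathcal R(X_\alpha)$.

This Bayes risk is a supremum of functionals $\int_\alpha^1w(u)q_X(u)\,\mathrm du$, where $w\ge0$ is increasing and has integral one. Each of them is coherent, and is lower semicontinuous by Fatou's lemma. The Bayes risk is not Choquet, because $\mathcal R$ is not and every bounded quantile function is that of some $X_\alpha$. $\square$

## 6 Concluding remarks

For monetary estimators, the uniqueness of ES mixtures survives in dimension two and, under the conditions of Theorem 2, for linear programs of any dimension. Once general losses and dimensions are allowed, the closure of the class of coherent Bayes risks is determined by mixture concavity alone.

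We have not described $\mathcal B_d$ exactly for a fixed $d\ge3$. We also do not know whether $k+2$ is optimal in Theorem 3 for $k\ge2$, or whether $\mathcal B_3$ has a lower semicontinuous member that is not Choquet.

## A Lemmas and proofs of the main results

### A.1 Proof of Theorem 1 for $d=2$

Let $(\mathcal S,\mathcal R)$ be a monetary Bayes pair of dimension two, with $\mathcal R$ coherent and $\mathcal R\notin\mathcal E_1$. After shifting the argument $s$, we may assume $\mathcal S(0)=0$. Let $[\lambda,\gamma]$ be the smallest closed interval in which all members of $\mathcal D$ take their values. Since $\mathcal R\ne\mathbb E$, we have $\lambda<1<\gamma$.

For regular $X$, the density $Z_X$ is not constant. Indeed, a nonconstant $Z\in\mathcal D$ that is comonotonic with $X$ satisfies $\mathbb E[ZX]>\mathbb E[X]$.

**Lemma 2.** *The estimator $\mathcal S$ can be chosen so that there are a majorant $v$ and a function $g:(0,\infty)\to\mathbb R^2$ with the following properties. Call $X$ standard if it is regular and $v$ touches it.*

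*(i) Every regular $X$ has a standard image $a+bX$ with $b>0$.*

*(ii) The function $v$ is differentiable at $0$. The function $v(y)-y$ has minimum $1$, attained in the interior of $I_X$ for every standard $X$.*

*(iii) $\mathcal S(bX)=g(b)$ for all standard $X$ and $b>0$. Moreover, $g$ is differentiable at $1$, with $g_1'(1)<0<g_2'(1)$.*

*Proof.* Let $X$ be regular and let $u$ be a majorant touching it. Since $u'(X)=Z_X$ takes values on both sides of $1$, the function $u(y)-y$ attains its minimum over $\mathbb R$, and only in the interior of $I_X$. Let $K(X)$ be this minimum and $M(X)$ the least minimizer. By Lemma 1(iv), neither depends on $u$. The majorant $y\mapsto a+bu((y-a)/b)$ touches $a+bX$, so
$$K(a+bX)=bK(X),\qquad M(a+bX)=a+bM(X).$$

We claim that $K(X)>0$. Otherwise $u$ touches the constant $M(X)$, and Lemma 1(ii) gives $[\lambda,\gamma]\subset\partial u(M(X))$. Then $Z_X$ takes only the values $\lambda$ and $\gamma$. It therefore dominates, in convex order, every density with values in $[\lambda,\gamma]$. So $\mathcal D$ consists of all these densities, which means $\mathcal R\in\mathcal E_1$.

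Put $t=\mathcal S_2-\mathcal S_1$. If $X$ and $Y$ are regular and $t(X)=t(Y)$, then $X-\mathcal S_1(X)$ and $Y-\mathcal S_1(Y)$ have the same estimate, so one majorant touches both. Thus $K$ and $M-\mathcal S_1$ are functions of $t$ on the regular variables.

It follows that the continuous map $b\mapsto t(bX)$ is injective on $(0,\infty)$. It tends to $0$ as $b\downarrow0$, so $t(X)\ne0$. By connectedness, and after exchanging the components if necessary, $t>0$ on all regular variables. If $t(X)<t(Y)$, then $t(X)=t(bY)$ for some $b<1$, and hence $K(X)=bK(Y)<K(Y)$. So $K$ also determines $t$, and
$$\mathcal S_j(X)=M(X)+f_j(K(X)),\qquad j=1,2,$$
for some function $f=(f_1,f_2)$.

If $M(X_0)=0$ and $K(X_0)=1$, then $f(b)=\mathcal S(bX_0)$. So $f$ is Lipschitz and $f_2-f_1$ is strictly increasing. Choose $b_0$ at which $f$ is differentiable with $f_1'(b_0)<f_2'(b_0)$. Replacing $\mathcal S(X)$ by $\mathcal S(b_0X)/b_0$ and $L(s,y)$ by $L(b_0s,b_0y)/b_0$, we may assume $b_0=1$.

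Finally, choose $\tau\in(f_1'(1),f_2'(1))$ at which $v_{f(1)}$ is differentiable, and set
$$v(y)=v_{f(1)}(y+\tau)-\tau,\qquad g_j(b)=f_j(b)-\tau b.$$
The majorant $v$ touches a regular $X$ exactly when $K(X)=1$ and $M(X)=-\tau$. All three statements follow. $\square$

From now on, $v'$ is the right derivative, $\mu=v''$ is the associated nonnegative measure, and
$$\psi(y)=\big(v'(y)-1,\ yv'(y)-v(y)\big),\qquad\text{so that}\qquad\mathrm d\psi=(1,y)\,\mu(\mathrm dy).$$

**Lemma 3.** *(i) A regular $X$ is standard if and only if $\mathbb E[\psi(X)]=0$.*

*(ii) If $\eta\in\mathbb R^2$ and $\eta\cdot\psi\ge0$ almost everywhere on $\mathbb R$, then $\eta=0$.*

*(iii) The measure $\mu$ is finite.*

*(iv) There are $\delta>0$ and nonzero $\zeta,\zeta'\in\mathbb R^2$ such that $\zeta\cdot\psi\ge0$ on $(-\delta,\infty)$ and $\zeta'\cdot\psi\ge0$ on $(-\infty,\delta)$.*

*Proof.* (i) Put $Z=v'(X)$. If $X$ is standard, then $\mathbb E[Z]=1$ and $\mathbb E[ZX]=\mathcal R(X)=\mathbb E[v(X)]$, as required. Conversely, assume $\mathbb E[\psi(X)]=0$ and let $Y=a+bX$ be standard. Then
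$$\mathbb E[v(Y)]=a+b\mathcal R(X)\le a+b\,\mathbb E[v(X)]=\mathbb E[v(X)+Z(Y-X)]\le\mathbb E[v(Y)].$$
Equality holds throughout, so $v$ touches $X$.

(ii) By right-continuity, $\eta\cdot\psi\ge0$ everywhere. By (i), it vanishes on the interior of $I_X$ for a standard $X$. Let $y_0$ minimize $v(y)-y$. The one-sided limits of $\psi$ at $y_0$ are $(e_\pm,\,y_0e_\pm-1)$ for some $e_-\le0\le e_+$. The segment between them contains $(0,-1)$, so $\eta_2=0$. As $Z_X$ is not constant, $\eta_1=0$ as well.

For the remaining parts, let $I$ be a compact subinterval of an open interval $J$. The vectors $\mathbb E[\psi(X)]$, for regular $X$ with $I\subset I_X\subset J$, form a convex set. Its closure contains $\psi(y)$ for each $y\in J$, since almost all the mass can be placed just to the right of $y$. If none of these $X$ is standard, separation gives $\eta\ne0$ with $\eta\cdot\psi\ge0$ on $J$.

(iii) Taking $J=\mathbb R$ and using (ii), we find standard variables whose supports contain any given compact interval. Hence $\lambda\le v'\le\gamma$ on $\mathbb R$.

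(iv) Take $0<\delta<\min\{-g_1'(1),g_2'(1)\}$. If $X\ge-\delta$ were standard, then $bX+(b-1)\delta\ge X$ for $b>1$, and monotonicity would give $g_1'(1)+\delta\ge0$. Similarly, a standard $X\le\delta$ would give $g_2'(1)\le\delta$. Both are impossible, so the separation argument applies to both half-lines. $\square$

**Lemma 4.** *For each choice of sign, there are a nonzero affine function $\ell$, nonnegative on the support of $\mu$, and a vector $\eta\in\mathbb R^2$ such that*
$$\pm\,y\,\ell(y)\,\mu(\mathrm dy)+\eta\cdot\psi(y)\,\mathrm dy\ge0\tag{4}$$
*as measures on $\mathbb R$.*

*Proof.* For $b\ne1$ close to $1$, one component of $g(b)$ exceeds the corresponding component of $g(1)$. By monotonicity of $\mathcal S$, there are no standard $X,Y$ with $Y\ge bX$.

Consider the vectors $(\mathbb E[\psi(X)],\mathbb E[\psi(Y)])$ for regular $X,Y$ with $Y\ge bX$ and $0\in I_X\cap I_Y$. They form a convex subset of $\mathbb R^4$ that misses the origin. Its closure contains $(\psi(y),\psi(y'))$ whenever $y'\ge by$. To see this, take $X$ with a large support and almost all its mass just to the right of $y$, and put $Y=bX+y'-by$. Hence there is a unit vector $(p_b,r_b)\in\mathbb R^4$ with
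$$r_b\cdot\psi(y')\ge p_b\cdot\psi(y)\qquad\text{whenever }y'\ge by.\tag{5}$$

Let $b\downarrow1$ along a sequence for which $(p_b,r_b)\to(p,r)$. Then $r\cdot\psi(y')\ge p\cdot\psi(y)$ for $y'>y$. Letting $y'\downarrow y$ and using Lemma 3(ii), we get $p=r\ne0$. So $p\cdot\psi$ is increasing, and $\ell(y)=p_1+p_2y$ is nonnegative on the support of $\mu$.

With $\eta_b=(r_b-p_b)/|b-1|$, inequality (5) gives
$$r_b\cdot\frac{\psi(by)-\psi(y)}{|b-1|}+\eta_b\cdot\psi(y)\ge0.$$
The first term converges to $y\ell(y)\mu(\mathrm dy)$ in the sense of distributions. If $\eta_b$ were unbounded, dividing by $|\eta_b|$ and passing to a subsequence would contradict Lemma 3(ii). A convergent subsequence of $\eta_b$ therefore gives (4) with the plus sign. Letting $b\uparrow1$ gives the minus sign. $\square$

**Lemma 5.** *The support of $\mu$ consists of exactly two points.*

*Proof.* Let $y_-$ and $y_+$ be the infimum and supremum of the support, and recall that $\mu(\{0\})=0$. If $\mu$ vanished on $(-\infty,0)$, then $\psi$ would be constant there, and parts (ii) and (iv) of Lemma 3 would contradict each other. The same applies to $(0,\infty)$. So $y_-<0<y_+$.

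We use (4) with the plus sign to show that
$$\mu\big((y_-,0)\big)>0\quad\Longrightarrow\quad y_->-\infty\ \text{ and }\ y_+=\infty.\tag{6}$$

1. Assume $\mu((y_-,0))>0$ and put $h=\eta\cdot\psi$. By (4), $h\ge0$ on $(-\infty,0)$. On $(y_-,0)$ we have $\ell>0$ and $\mu(\mathrm dy)\le h(y)\,\mathrm dy/(|y|\ell(y))$. Since $\mathrm dh=(\eta_1+\eta_2y)\mu(\mathrm dy)$, the function $h$ is absolutely continuous with $|h'|\le Ch$ on each compact subinterval. By Grönwall's inequality, one zero of $h$ in $(y_-,0)$ would make $h$, and hence $\mu$, vanish on all of $(y_-,0)$.

   Thus $h(y_1)>0$ for some $y_1\in(-\delta,0)$. By Lemma 3(ii), $h(y_2)<0$ for some $y_2\ge0$.

2. Let $\phi$ be the convex conjugate of $v$. Then $\phi(1)=-1$, and $\psi(y)=(z-1,\phi(z))$ for $z=v'(y)$. Hence $h=H\circ v'$, where $H(z)=\eta_1(z-1)+\eta_2\phi(z)$ is convex or concave. In particular, the limit $h(\infty)$ exists in $[-\infty,\infty]$. We claim that $h(\infty)<0$.

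   Suppose not, and put $z_1=v'(y_1)$ and $z_\infty=v'(\infty)>1$. The signs of $h(y_1)$, $h(y_2)$ and $h(\infty)$ rule out concavity of $H$, so $\eta_2>0$. The interval $\{H<0\}$ then contains both $v'(y_2)$ and $1$, which gives $z_1<1$. With $c=-\eta_1/\eta_2$, we have
   $$\phi(z_1)>c(z_1-1),\qquad\phi(z_\infty)\ge c(z_\infty-1).$$
   On the other hand, $\phi$ is affine across the jumps of $v'$. So Lemma 3(iv) gives $\zeta_1(z-1)+\zeta_2\phi(z)\ge0$ on $[z_1,z_\infty)$. As $1$ is interior to this interval and $\zeta\ne0$, we must have $\zeta_2<0$. Thus $\phi(z)\le c'(z-1)$ on $[z_1,z_\infty]$ for some $c'$. Evaluating at $z_1$ gives $c'<c$, and evaluating at $z_\infty$ gives $c'\ge c$. This contradiction proves the claim.

3. By (4) and the claim, $y\ell(y)\mu(\mathrm dy)\ge c_0\,\mathrm dy$ for large $y$ and some $c_0>0$. So $y_+=\infty$. Since $\mu$ is finite, $\ell$ is not constant, and it therefore has positive slope. As $\ell\ge0$ on the support of $\mu$, we get $y_->-\infty$. This proves (6).

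Replacing $v(y)$ by $v(-y)+2y$ reflects $\mu$ and turns $\psi(y)$ into $(-\psi_1(-y),\psi_2(-y))$ almost everywhere. It preserves the identity $\phi(1)=-1$, the presence of slopes on both sides of $1$, and Lemma 3(ii)–(iv). It also exchanges the two signs in (4). Steps 1–3 use nothing else, so
$$\mu\big((0,y_+)\big)>0\quad\Longrightarrow\quad y_+<\infty\ \text{ and }\ y_-=-\infty.\tag{7}$$
The conclusion of (6) implies the hypothesis of (7) and contradicts its conclusion, and vice versa. So both hypotheses fail, and the support is $\{y_-,y_+\}$. $\square$

*Proof of Theorem 1 for $d=2$.* By Lemma 5, $\psi$ takes three values. By Lemma 3(ii), the origin is interior to their convex hull, so they are affinely independent. The equation $\mathbb E[\psi(X)]=0$ therefore fixes their probabilities. Hence $Z_X$ has the same three-point distribution for all standard $X$, and by Lemma 2(i) for all regular $X$. Lemma 1(iv) gives $\mathcal R\in\mathcal E_2$. $\square$

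### A.2 Proof of Theorem 2

Write $L(s,y)=\max_j\{z_jy+c_j(s)\}$, where the slopes $z_j$ are distinct and the $c_j$ are convex and piecewise affine.

**Step 1: a polytope of densities.** Let $A$ be the set of probability vectors $p$ such that $\sum_jp_jc_j(s)\ge0$ for all $s$. It is a polytope, because $\mathbb R^d$ is a finite union of polyhedra on which all the $c_j$ are affine. If $Z$ takes the values $z_j$ with probabilities $p\in A$, then $\mathbb E[L(s,X)]\ge\mathbb E[ZX]$ for all $s$ and $X$. So $Z\in\mathcal D$.

For regular $X$, the density $Z_X=\partial_yL(\mathcal S(X),X)$ takes the values $z_j$ with some probabilities $p(X)$. Almost surely, a single index attains the maximum defining $L(\mathcal S(X),X)$. The convex functions $\mathbb E[L(\cdot,X)]$ and $\sum_jp_j(X)c_j$ therefore have the same directional derivatives at $\mathcal S(X)$. So the second is also minimized there, with value $\mathcal R(X)-\mathbb E[Z_XX]=0$. Thus $p(X)\in A$.

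Compactness of $A$ and uniqueness of $Z_X$ show that $p(X)$ is continuous in $q_X$. It suffices to prove that every $p(X)$ is a vertex of $A$. In that case $p$ is constant by connectedness, $\mathcal R$ is Choquet by Lemma 1(iv), and Proposition 1 gives $\mathcal R\in\mathcal E_d$.

**Step 2: local coordinates.** Choose a regular $X_0$ so that the face $\Pi$ of $A$ with $p(X_0)$ in its relative interior has the largest possible dimension. Then $p(X)\in\Pi$ for regular $X$ near $X_0$. Suppose that $\dim\Pi>0$.

Keep only the slopes that have positive probability under $p(X_0)$, and relabel them $z_0<\dots<z_N$. For $j=1,\dots,N$, put $\Delta_j=z_j-z_{j-1}$, and use the coordinates $\alpha_j=p_0+\dots+p_{j-1}$ on $\Pi$. Let $\alpha^0$ correspond to $X_0$. The density with parameter $\alpha$ that is comonotonic with a regular $X$ gives the value
$$z_0\mathbb E[X]+\sum_j\Delta_j\int_{\alpha_j}^1q_X(u)\,\mathrm du,\tag{8}$$
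which is strictly concave in $\alpha$. Let $W\ne\{0\}$ be the direction space of $\Pi$, and put
$$E=\Big\{\xi\in\mathbb R^N:\sum_j\Delta_j\xi_j\omega_j=0\text{ for all }\omega\in W\Big\}.$$
Since densities have mean one, $\mathbf 1\in E$. The first-order condition for (8) shows that $x^0=(q_{X_0}(\alpha_j^0))_j\in E$.

Let $I=I_{X_0}$. For $x\in E$ near $x^0$, obtain $X_x$ by applying to $X_0$ the piecewise linear increasing bijection of $I$ that sends each $x_j^0$ to $x_j$. The first-order condition for $X_x$ holds at $\alpha^0$, so $\alpha^0$ is its optimal parameter. With $T(x)=\mathcal S(X_x)$, it follows that
$$L(T(x),y)=z_0y+\sum_j\Delta_j\big((y-x_j)_++(1-\alpha_j^0)x_j\big),\qquad y\in I.$$
Thus $T$ is continuous and injective.

Now let $Y$ be regular with support $I$, and suppose that for some $\alpha\in\Pi$ we have $q_Y(\alpha_j)=x_j$ for all $j$. Since $\sum_j\Delta_jx_j(\alpha_j-\alpha_j^0)=0$, the expectation $\mathbb E[L(T(x),Y)]$ equals (8) evaluated at $Y$. This is at most $\mathcal R(Y)$. Uniqueness of the minimizer gives
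$$\mathcal S(Y)=T(x).\tag{9}$$

**Step 3: a direction with both signs.** Every vector in a subspace of $\mathbb R^N$ is a sum of vectors of minimal support in that subspace whose nonzero entries agree in sign with its own (Rockafellar (1969)). If no vector of minimal support in $E$ had entries of both signs, $E$ would be closed under taking positive parts. It would then contain all the vectors $(x^0-c\mathbf 1)_+$, which span $\mathbb R^N$. This is impossible because $W\ne\{0\}$.

So some $\xi\in E$ of minimal support has entries of both signs. No nonzero vector of $E$ is supported in $\{j:\xi_j<0\}$. Hence $W$ projects onto these coordinates, and there is $\omega\in W$ with $\omega_j<0$ whenever $\xi_j<0$.

**Step 4: monotonicity.** For $x\in E$ near $x^0$ and small $t,\epsilon>0$, put $x'=x+t\xi+\epsilon\mathbf 1$ and $\alpha=\alpha^0+t\omega\in\Pi$. For each $j$, either $x_j'>x_j$ or $\alpha_j<\alpha_j^0$. We can therefore choose a regular distribution function $F$ with support $I$ such that $F(x_j)=\alpha_j^0$ and $F(x_j')>\alpha_j$ for all $j$.

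Let $G_0$ be regular with support $I$ and $G_0(x_j')=\alpha_j$, and put $G=\min\{F,G_0\}$. Then $G$ is regular, $G(x_j')=\alpha_j$, and $G\le F$. By (9) and monotonicity, $T(x')\ge T(x)$. Letting $\epsilon\downarrow0$ gives $T(x+t\xi)\ge T(x)$.

The same argument applies to $-\xi$, starting from $x^0+t\xi$. Hence $T(x^0+t\xi)=T(x^0)$ for small $t>0$, contradicting injectivity. $\square$

### A.3 The construction behind Theorem 3

**Lemma 6.** *Let $0<\lambda<1<\gamma<\infty$, and let $\phi_1,\dots,\phi_k$ be smooth and convex on $[\lambda,\gamma]$, with $\phi_i(1)<0$. Let $\mathcal D'$ be the set of densities with values in $[\lambda,\gamma]$ and $\mathbb E[\phi_i(Z)]\le0$ for all $i$. For every $t\in(0,1)$, there is a set $\mathcal D$ with*
$$(1-t)\mathcal D'+t\subset\mathcal D\subset\mathcal D'$$
*whose support function $\mathcal R$ belongs to $\mathcal B^*_{k+2}$ and is not Choquet. Its loss can be taken strictly increasing in $y$.*

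The support functions of $\mathcal D$ and $\mathcal D'$ then differ by at most $2t\|X\|_\infty$. The proof adds a barrier, which controls the sensitivity of the $k+1$ Lagrange multipliers. It then adds one more parameter, a location M-estimator in the sense of Huber (1964). This estimator responds to an increase in $X$ strongly enough to dominate all the other parameters.

*Proof.* **Step 1: the set of densities.** For $z\in(\lambda,\gamma)$ and $\theta$ in the probability simplex of $\mathbb R^k$, put
$$B(z)=\frac1{z-\lambda}+\frac1{\gamma-z},\qquad f(\theta,z)=\sum_i\theta_i\phi_i(z)+\rho B(z)-\rho\sum_i\theta_i\log\theta_i.$$
For $Z\in(1-t)\mathcal D'+t$, the variable $B(Z)$ is uniformly bounded and $\mathbb E[\phi_i(Z)]\le t\phi_i(1)$. Fix $\rho>0$ so small that $\mathbb E[f(\theta,Z)]$ is bounded above by a negative constant for all these $Z$ and all $\theta$. This includes $Z=1$.

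Whenever $\mathbb E[B(Z)]<\infty$, the maximizer of $\mathbb E[f(\cdot,Z)]$ has $\theta_i$ proportional to $\exp(\mathbb E[\phi_i(Z)]/\rho)$. These maximizers lie in a compact subset of the open simplex. Choose a compact convex neighborhood $\Theta$ of this subset within the open simplex, with coordinates $\theta_1,\dots,\theta_{k-1}$. For $k=1$ there is no parameter $\theta$.

Put $C_0=1+\max_i\|\phi_i\|_\infty/\rho$, and let $\mathcal Z$ be the set of $(\lambda,\gamma)$-valued $Z$ with $\mathbb E[B(Z)]\le C_0$. A density satisfying $\mathbb E[f(\theta,Z)]\le0$ on $\Theta$ belongs to $\mathcal D'$ and has $\mathbb E[B(Z)]\le C_0-1$.

We will choose $\kappa\in(0,1]$ first and $\epsilon>0$ afterwards. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend on neither. The constants $C_\kappa$, and those implicit in $O_\kappa$, may depend on $\kappa$. Subscripts $z,\theta,m,\vartheta$ on functions denote partial derivatives.

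Let $\Psi(u)=(\kappa^2+u^2)^{3/4}$. Direct differentiation gives
$$\tfrac34\le(\kappa^2+u^2)^{1/4}\Psi''(u)\le\tfrac32,\qquad\big|u\Psi''(u)-\tfrac12\Psi'(u)\big|\le\kappa^{1/2}.\tag{10}$$
Moreover, $\Psi'(u)$ differs from $\frac32\operatorname{sgn}(u)|u|^{1/2}$ by at most $C$, and $1+|f_z|\asymp B^2$. So there is $m_0$, independent of $\kappa$, such that
$$\mathbb E[\Psi'(f_z(\theta,Z)-m_0)]<0<\mathbb E[\Psi'(f_z(\theta,Z)+m_0)],\qquad\theta\in\Theta,\ Z\in\mathcal Z.\tag{11}$$
For $\vartheta=(\theta,m)\in T:=\Theta\times[-m_0,m_0]$, define
$$\Phi(\vartheta,z)=f(\theta,z)-\epsilon\big[\Psi(f_z(\theta,z)-m)-\Psi(f_z(\theta,z))\big].$$

The $j$th derivative in $u$ of $\Psi(u-m)-\Psi(u)$ is $O_\kappa((1+|u|)^{1/2-j})$, and so are its derivatives in $m$. Also, $f_{zz}\asymp B^3$, $|f_{zzz}|\le CB^4$, and all derivatives of $f_z$ involving $\theta$ are bounded. The chain rule gives
$$\big|\partial_z^j\partial_\vartheta^\beta(\Phi-f)\big|\le C_\kappa\,\epsilon\,B^{1+j},\qquad j+|\beta|\le2.\tag{12}$$
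For $\epsilon$ small in terms of $\kappa$, it follows that
$$cB-C\le\Phi\le CB,\qquad1+|\Phi_z|\asymp B^2,\qquad\Phi_{zz}\asymp B^3,\qquad\Phi(\vartheta,1)\le-c.\tag{13}$$

Let $\mathcal D$ be the set of $(\lambda,\gamma)$-valued densities with $\mathbb E[\Phi(\vartheta,Z)]\le0$ for all $\vartheta\in T$. It is convex and law invariant. It is closed by Fatou's lemma, hence weakly compact, and its support function $\mathcal R$ is coherent. Taking $m=0$ gives $\mathcal D\subset\mathcal D'$, and (12) gives the other required inclusion for small $\epsilon$.

For $Z\in\mathcal Z$, consider the matrix $N=-\mathbb E[\Phi_{\vartheta\vartheta}(\vartheta,Z)]$. Its $\theta\theta$ block is at least $\rho/2$ times the identity. Its $mm$ entry is at least $c\epsilon$, by (10) and Jensen's inequality. Its mixed entries are $O_\kappa(\epsilon)$. So $N$ is positive definite for small $\epsilon$, and $\mathbb E[\Phi(\cdot,Z)]$ has a unique maximizer on $T$. This maximizer is interior: for $m$ this follows from (11), and for $\theta$ from (12) and the strong concavity of $f$ in $\theta$.

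**Step 2: the minimization problem.** For $x\in\mathbb R$, $\sigma\ge0$ and $\vartheta\in T$, put
$$\Lambda(x,\sigma,\vartheta;y)=x+\sup_{\lambda<z<\gamma}\{z(y-x)-\sigma\Phi(\vartheta,z)\}.$$
This function is continuous, has slopes in $[\lambda,\gamma]$ as a function of $y$, and does not depend on $\vartheta$ when $\sigma=0$. For $Z\in\mathcal D$,
$$\mathbb E[\Lambda(x,\sigma,\vartheta;X)]\ge\mathbb E[ZX]-\sigma\mathbb E[\Phi(\vartheta,Z)]\ge\mathbb E[ZX].\tag{14}$$

Let $X$ be nonconstant and let $Z\in\mathcal D$ be optimal for it. Put $G(Z')=\max_\vartheta\mathbb E[\Phi(\vartheta,Z')]$ on the convex set where $\mathbb E[B(Z')]<\infty$. We have $G(1)<0$, and $\mathbb E[Z']$ ranges over a neighborhood of $1$. The Lagrange multiplier theorem gives $x$ and $\sigma\ge0$ such that $\sigma G(Z)=0$ and $Z$ maximizes $\mathbb E[Z'(X-x)]-\sigma G(Z')$. Since $Z$ avoids the endpoints, $\sigma=0$ would force $X=x$. Hence $\sigma>0$ and $G(Z)=0$.

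Let $\vartheta$ be the maximizer for $Z$, and let $\vartheta_r$ be a maximizer for $(1-r)Z+rZ'$, where $0<r<1$. Then
$$\frac r\sigma\,\mathbb E[(Z'-Z)(X-x)]\le(1-r)\mathbb E[\Phi(\vartheta_r,Z)]+r\,\mathbb E[\Phi(\vartheta_r,Z')].$$
The first term on the right is nonpositive, so it tends to zero as $r\downarrow0$. Therefore $\vartheta_r\to\vartheta$. Dropping that term and dividing by $r$ shows that $Z$ maximizes $\mathbb E[Z'(X-x)-\sigma\Phi(\vartheta,Z')]$. We obtain
$$X=x+\sigma\Phi_z(\vartheta,Z),\qquad\mathbb E[Z]=1,\qquad\mathbb E[\Phi(\vartheta,Z)]=0,\qquad\mathbb E[\Phi_\vartheta(\vartheta,Z)]=0.\tag{15}$$
In particular, equality holds in (14), so the minimum of $\mathbb E[\Lambda]$ is $\mathcal R(X)$.

Any minimizer $(x',\sigma',\vartheta')$ gives equality in (14) with the same $Z$. This forces $\sigma'>0$, then $\vartheta'=\vartheta$, and then $X=x'+\sigma'\Phi_z(\vartheta,Z)$. So the minimizer is unique. For constant $X$, using $Z=1$ in (14) shows that the minimizers are given by $\sigma=0$ and $x=X$. Thus $(x,\sigma,\sigma\vartheta)$ is always uniquely determined by the law of $X$. Replacing $X$ by $a+bX$ with $b>0$ replaces $(x,\sigma,\vartheta)$ by $(a+bx,b\sigma,\vartheta)$.

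By (15), the optimal density of a nonconstant $X$ is a strictly increasing function of $X$. So, for a standard uniform $X$, no density is optimal for both $X$ and $\mathbb 1_{\{X>1/2\}}$. Hence $\mathcal R$ is not additive on this comonotonic pair, and it is not Choquet.

**Step 3: sensitivity of the minimizer.** We follow the minimizer along $X+rY$, where $X$ is nonconstant and $Y\ge0$ is bounded. Dots denote derivatives at $r=0$. Write $B$ for $B(Z)$, evaluate derivatives of $\Phi$ at $(\vartheta,Z)$, and put
$$U=\Phi_z,\qquad w=1/\Phi_{zz},\qquad a=(1,U,\Phi_{z\theta}),\qquad\hat a=(a,\Phi_{zm}),$$
$$\xi=(\dot x,\dot\sigma,\sigma\dot\theta),\qquad\eta=\sigma\dot m,\qquad J=\mathbb E[Y/B].$$
Linearizing (15) gives
$$\sigma\dot Z=w\,(Y-a\cdot\xi-\Phi_{zm}\eta),\qquad\Big(\mathbb E[w\hat a\hat a^\top]+\operatorname{diag}(0,0,N)\Big)\binom{\xi}{\eta}=\mathbb E[w\hat aY].\tag{16}$$
The matrix is positive definite, because $N$ is and $U$ is not constant. As $X$ is bounded, $Z$ stays in a compact subset of $(\lambda,\gamma)$, and the implicit function theorem applies. The nearby solutions of (15) have $Z\in\mathcal Z$, so their critical points $\vartheta$ are maximizers and $Z\in\mathcal D$. By (14) they are the minimizers, which justifies (16).

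We claim that
$$\mathbb E[w(s_1+s_2U)^2]\ge c\qquad\text{whenever }s_1^2+s_2^2=1.\tag{17}$$
Call the left side $e^2$, with $e\ge0$. The event $\{B\le2C_0\}$ has probability at least $1/2$, and on it $w\ge c$ and $|U|\le C$. This proves (17) when $|s_2|$ is below a small constant.

Otherwise, let $z_0$ solve $\Phi_z(\vartheta,z_0)=-s_1/s_2$. It lies in a fixed compact subset of $(\lambda,\gamma)$. Using (13) separately inside and outside a larger compact subset, we find
$$|U-\Phi_z(\vartheta,z_0)|\ge cB^2|Z-z_0|,\qquad|\Phi(\vartheta,Z)-\Phi(\vartheta,z_0)|\le CB|Z-z_0|.$$
The first inequality gives $\mathbb E[B(Z-z_0)^2]\le Ce^2$. By (15) and the Cauchy–Schwarz inequality, $|1-z_0|\le Ce$ and $|\Phi(\vartheta,z_0)|\le Ce$. Hence $c\le|\Phi(\vartheta,1)|\le Ce$, which proves (17).

By (12) and (13), $w|a|\le C/B$ and $\mathbb E[w|a|^2]\le C$. Together with (17) and the lower bound on the $\theta\theta$ block of $N$, this shows that the $\xi\xi$ block of the matrix in (16) is at least $c$ times the identity. Its $\xi\eta$ block is $O_\kappa(\epsilon)$. Therefore
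$$|\xi|\le CJ+C_\kappa\epsilon|\eta|.\tag{18}$$

**Step 4: a monotone coordinate.** Put $V=f_z(\theta,Z)$, $Q=\Psi''(V-m)$ and $M=x+\sigma m$. The $m$-component of the last equation in (15) is $\mathbb E[\Psi'(V-m)]=0$. So (10) gives
$$c/B\le Q\le C_\kappa/B,\qquad c\le\mathbb E[Q]\le C_\kappa,\qquad\big|\mathbb E[Q(V-m)]\big|\le\kappa^{1/2}.$$
Since $\dot V=f_{zz}\dot Z+f_{z\theta}\cdot\dot\theta$, equations (12) and (16) give
$$\sigma\dot V=Y-\dot x-\dot\sigma V+O_\kappa(\epsilon)\big(Y+B^2(|\xi|+|\eta|)\big).$$
Differentiating $\mathbb E[\Psi'(V-m)]=0$ gives $\mathbb E[Q(\sigma\dot V-\eta)]=0$. As $\dot M=\dot x+m\dot\sigma+\eta$, this reads
$$\mathbb E[Q]\,\dot M=\mathbb E[QY]-\dot\sigma\,\mathbb E[Q(V-m)]+O_\kappa(\epsilon)\big(J+|\xi|+|\eta|\big).\tag{19}$$

For small $\epsilon$, (19) implies $|\eta|\le C_\kappa(J+|\xi|)$. Combining this with (18) and decreasing $\epsilon$ again, we get $|\eta|\le C_\kappa J$ and $|\xi|\le CJ$. Substituting these bounds into (19) yields
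$$\mathbb E[Q]\,\dot M\ge\big(c-C\kappa^{1/2}-C_\kappa\epsilon\big)J.$$
Now fix $\kappa$, and then $\epsilon$, so that the bracket is positive. There are then constants $c',C'>0$, independent of $X$ and $Y$, such that $\dot M\ge c'J$ and the derivatives of $\sigma$, $\sigma m$ and $\sigma\theta_i$ are at most $C'J$ in absolute value.

**Step 5: the Bayes pair.** With $\delta=c'/C'$, define
$$\mathcal S=\big(M,\ M+\delta\sigma,\ M+\delta\sigma m,\ M+\delta\sigma\theta_1,\ \dots,\ M+\delta\sigma\theta_{k-1}\big).$$
Its $k+2$ components are law invariant, translation invariant and positively homogeneous. By Step 4, they have nonnegative derivatives along $X+rY$ wherever this variable is nonconstant. The variable is constant either for all $r$, in which case monotonicity is trivial, or for at most one $r$. At such an $r$, continuity follows from translation invariance and homogeneity. So all components are monetary.

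Finally, $\mathcal S$ is an invertible linear image of $(x,\sigma,\sigma\vartheta)$. In these coordinates, $\Lambda$ is a continuous loss on a closed convex cone in $\mathbb R^{k+2}$. Let $\pi$ be the nearest-point projection onto this cone, and put
$$L(s,y)=\Lambda(\pi(s);y)+|s-\pi(s)|.$$
This loss is continuous and strictly increasing in $y$. By Step 2, its only minimizer is $\mathcal S(X)$ and its minimum is $\mathcal R(X)$. $\square$
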